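# Quantile Random-Coefficient Regression with Interactive Fixed Effects: Uniform Inference When Factors Vanish at Some Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantile random-coefficient model with interactive fixed effects, Xu, Gao, Oka and Whang (2022) obtain a Gaussian limit for group-level policy effects at finitely many quantile levels, assuming strong factors. We obtain a centred Gaussian limit for the whole effect curve with no condition on factor strength, so factors may appear and vanish as the quantile level moves. With $S$ groups, cell sizes need only outgrow $\sqrt S$, in place of $S^3\ln S$. Two lower bounds accompany the theorem. When the pre-policy period has length of order $S$, no shift-equivariant estimator that works one quantile at a time has such a limit. That length suffices for our estimator and is necessary for any estimator, even with two factors and infinitely smooth coefficients. We also give uniform confidence bands that allow correlated errors.

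## 1 Introduction

Policies are often assigned to states or industries, while their consequences are measured on individuals sampled afresh in each period. Questions about such policies tend to involve a range of quantiles at once. One asks whether earnings rose everywhere below the median, or whether the policy merely shifted the distribution. Answering them takes a limit theory for the effect curve as a whole.

Without latent factors, such a theory is available. Chetverikov, Larsen and Palmer (2016) regress cell-level quantile coefficients on group-level variables and prove a functional central limit theorem (CLT). Melly and Pons (2025) weaken the requirement on cell sizes. Xu, Gao, Oka and Whang (2022), henceforth XGOW, add a time dimension and let the coefficients contain the interactive fixed effects of Bai (2009). Their main result, their Theorem 3.2, is a CLT at finitely many quantile levels. With $S$ groups and $T$ dates, it requires strong factors, $T\asymp S$, and cells of size at least of order $S^3\ln S$. It also assumes that the average common component of the treated groups is already of order $S^{-1/2}$ (their Assumption S.4).

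Passing from finitely many levels to an interval takes more than a tightness argument. The number of factors typically depends on the level (Ando and Bai, 2020; Chen, Dolado and Gonzalo, 2021). In the second simulation design of XGOW, for instance, one loading vanishes at the median. Near such a level the factor passes through every degree of weakness. At distance $S^{-1/2}$ it is too weak to be estimated consistently, yet it can move the policy estimate by a multiple of its standard error.

Recent work relaxes the factor assumptions for scalar outcomes. Armstrong, Weidner and Zeleneev (2022) give bias-aware intervals under weak factors. Arkhangelsky and Hirshberg (2023), Imbens and Viviano (2023), and Deaner, Hsiang and Zeleneev (2025) obtain Gaussian limits with many or nonlinear factors. We show that applying a scalar method separately at each level cannot solve the present problem.

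We instead construct one vector of group weights that balances the loadings at all levels. Balancing pre-policy outcomes is the synthetic control idea of Abadie, Diamond and Hainmueller (2010), and ridge versions appear in Ben-Michael, Feller and Rothstein (2021). Weights are shared across a distribution by Gunsilius (2023) and Wied (2026), and across outcomes by Sun, Ben-Michael and Feller (2023). Our weights minimize the largest *excess* imbalance over levels, relative to what each level could achieve alone.

The paper makes three contributions.

First, we prove a functional CLT in the model of XGOW. The loadings may degenerate on any set of levels, treatment may be correlated with them, and the factors need not be stationary. The limit has no bias term, and cell sizes need only outgrow $\sqrt S$. To our knowledge, this is the first functional limit theorem for interactive fixed effects that allows the rank to change along the index.

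Second, we show that two ingredients of the result are necessary. Information must be shared across quantile levels, and the pre-policy period must in general have length of order $S$. At a single level, any length of larger order than $\sqrt S$ suffices.

Third, we give uniform confidence bands for policy effects and inequality measures. They allow serial and cross-sectional correlation, which the variance estimator of XGOW excludes.

Section 2 presents the model and the estimator, Section 3 the limit theory and lower bounds, and Section 4 the treatment parameters. Section 5 concludes. All proofs are in the supplementary sections.

## 2 Model and Estimation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $s_k(\cdot)$ for the $k$th largest singular value. The positive constants $c_M,C_M$ do not depend on the sample, and $c,C$ may change from line to line.

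The set $\mathcal U\subset(0,1)$ is a compact interval or a single point, and $\nu$ is the uniform distribution on it. Let $H$ be the Hilbert space of absolutely continuous vector-valued functions on $\mathcal U$ with finite norm
$$\|h\|_H^2=\int(\|h\|^2+\|\dot h\|^2)\,d\nu .$$
The derivative is dropped when $\mathcal U$ is a point. We repeatedly use
$$\sup_u\|h(u)\|\le\sqrt2\,\|h\|_H,\qquad \|h(u)-h(v)\|\le|u-v|^{1/2}\|h\|_H. \tag{1}$$

### 2.1 Model

For group $s\le S$ and date $t\le T$, we observe a cell of individuals $(y_{ist},z_{ist})$, $i\le N_{st}$, with $z_{ist}\in\mathbb R^J$. We also observe covariates $x_{st}\in\mathbb R^p$. Groups with $d_s=1$ are treated from date $T_0$ onward, and groups with $d_s=0$ are never treated. Following XGOW, for $u\in\mathcal U$ and $j\le J$,
$$Q_{y_{ist}\mid z_{ist},\alpha_{st}}(u)=z_{ist}'\alpha_{st}(u),$$
$$\alpha_{jst}(u)=\delta_{jt}(u)d_s+x_{st}'\beta_j(u)+f_{jt}(u)'\lambda_{js}(u)+\eta_{jst}(u), \tag{2}$$
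where $\delta_{jt}=0$ for $t<T_0$. The factors $f_{jt}(u)$ and loadings $\lambda_{js}(u)$ are unobserved $r$-vectors. The target is the curve $\delta_t=(\delta_{1t},\dots,\delta_{Jt})'$.

Limits are taken as $S\to\infty$. The dimensions $J,p,r$ and the law of $(d_s,\lambda_{js})$ are fixed. Everything else may depend on $S$.

### 2.2 Estimation

Let $n=\min\{S,\lfloor(T_0-1)/3\rfloor\}$. We call $1,\dots,n$ the *training dates*, and we evaluate the estimator at dates $t>2n$. Let $\mathcal U_S$ consist of $S$ equally spaced points of $\mathcal U$ including its endpoints, or of its only point. Throughout, $\max_u$ ranges over $\mathcal U_S$. Steps 2–4 are carried out for each $j$.

*Step 1.* In each cell and for each $u\in\mathcal U_S$, compute a minimizer $\widehat\alpha_{st}(u)$ of $\sum_i\varrho_u(y_{ist}-z_{ist}'a)$, where $\varrho_u(v)=(u-1\{v<0\})v$. Let $\widehat A_j(u)$ be the $S\times n$ matrix of $j$th components at the training dates.

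*Step 2.* If there are covariates, remove them with the debiasing method of Armstrong, Weidner and Zeleneev (2022), given a fixed bound $\bar r\ge r$. Let $X_1,\dots,X_p$ be their $S\times n$ training matrices, and put $X(\theta)=\sum_k\theta_kX_k$. Let $\Omega_k$ have the smallest spectral norm subject to $\operatorname{tr}(\Omega_k'X_l)=1\{k=l\}$ for all $l$. Put $\Omega(M)=(\operatorname{tr}(\Omega_k'M))_{k\le p}$ and
$$\beta_j^{(0)}(u)=\Omega(\widehat A_j(u)),\qquad \widehat\beta_j(u)=\Omega\big(\widehat A_j(u)-\widehat L_j(u)\big),$$
where $\widehat L_j(u)$ is the rank-$\bar r$ truncated singular value decomposition of $\widehat A_j(u)-X(\beta^{(0)}_j(u))$. Define
$$Y_{jt}(u)=\big(\widehat\alpha_{jst}(u)-x_{st}'\widehat\beta_j(u)\big)_{s\le S},\qquad Y_j(u)=[Y_{j1}(u),\dots,Y_{jn}(u)].$$

*Step 3.* With $d=(d_1,\dots,d_S)'$, form pilot weights from all levels together:
$$\bar w_j=\Big(I_S+\frac{1}{n\sqrt S\,|\mathcal U_S|}\sum_{u\in\mathcal U_S}Y_j(u)Y_j(u)'\Big)^{-1}d .$$

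*Step 4.* Let $\kappa_j=(1+\widehat\sigma_j)\sqrt S$, where $\widehat\sigma_j$ is the noise bound in Assumption 3.3 below. Put
$$\ell_{ju}(w)=\|Y_j(u)'w\|+\kappa_j\|w-\bar w_j\|,\qquad V_j(u)=\min_{w\in\mathbb R^S}\ell_{ju}(w).$$
Let $\widehat w_j$ solve the convex problem
$$\min_{w\in\mathbb R^S}\Big\{\max_u\big[\ell_{ju}(w)-V_j(u)\big]+\kappa_j\|w-\bar w_j\|\Big\}. \tag{3}$$
The estimator is
$$\widehat\delta_{jt}(u)=\frac{\widehat w_j'Y_{jt}(u)}{\widehat w_j'd},$$
extended to $\mathcal U$ by taking the nearest grid point.

Steps 3 and 4 have different roles. When $n\asymp S$, a factor hidden in the noise at level $u$ has a loading vector of bounded norm. It is therefore harmless once the weights lie within $o(\sqrt S)$ of a balancing vector. Step 3 achieves this accuracy by drawing on the other levels.

Step 4 removes the remaining imbalance in the stronger factors. The loss $\ell_{ju}$ has the robust least squares form of El Ghaoui and Lebret (1997). We subtract $V_j(u)$ because the errors alone create an imbalance that varies with $u$. Without this subtraction, the noisiest level would mask bias at the others.

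## 3 Asymptotic Properties

### 3.1 Assumptions

Conditions involving $j$ are imposed for every $j\le J$. The evaluation date $t$ is any deterministic sequence with $2n<t\le T$.

**Assumption 3.1.** Conditional on all group-level variables, cells are independent and the observations within a cell are i.i.d. In every cell and for every $u\in\mathcal U$:

1. $\|z_{ist}\|\le C_M$, and the eigenvalues of $\mathbb E[z_{ist}z_{ist}']$ are at least $c_M$.
2. Within distance $c_M$ of $z_{ist}'\alpha_{st}(u)$, the law of $y_{ist}$ given $z_{ist}$ has a continuously differentiable density. The density and its derivative are bounded by $C_M$, and the density at $z_{ist}'\alpha_{st}(u)$ is at least $c_M$.

These are the usual conditions for cell-level quantile regression.

Let $\mathcal M_j$ be the closed linear span in $L^2$ of the components of $\lambda_{js}(u)$, $u\in\mathcal U$. Let $R_{js}$ be the residual from projecting $d_s$ on $\mathcal M_j$. Write $F_j(u)=[f_{j1}(u),\dots,f_{jn}(u)]'$.

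**Assumption 3.2.**

1. The pairs $(d_s,\lambda_{js})$ are i.i.d., $\mathbb E[(1+R_{js}^2)\|\lambda_{js}\|_H^2]<\infty$, and $\pi_j:=\mathbb E R_{js}^2>0$.
2. $\mathbb E\|f_{jl}\|_H^2\le C_M$ for all $l$. With probability approaching one, $F_j(u)'F_j(u)\succeq c_MnI_r$ for all $u$.
3. $\delta_{jt}$ is Lipschitz with constant $C_M$.
4. $\mathbb E\|x_{sl}\|^2\le C_M$ for all $s,l$. With probability approaching one, $\|X(\theta)\|_*\ge c_Mn\sqrt S\|\theta\|$ for all $\theta$.

No lower bound is placed on $\mathbb E[\lambda_{js}(u)\lambda_{js}(u)']$, and its rank may change infinitely often. The condition $\pi_j>0$ holds whenever treatment is not a deterministic function of the loading curve. Part 4 asks for idiosyncratic variation in the covariates, so an intercept and additive effects should be counted among the factors.

Let $\mathcal G$ be generated by all treatments, covariates, factors and loadings. Let $\eta_j(u)$ be the $S\times n$ matrix of training errors.

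**Assumption 3.3.**

1. For all constants $a_{sl}$, $\ \mathbb E\big[\|\sum_{s,l}a_{sl}\eta_{jsl}\|_H^2\mid\mathcal G\big]\le C_M\sum_{s,l}a_{sl}^2$.
2. $\sup_u\|\eta_j(u)\|\le(\widehat\sigma_j+o_P(1))\sqrt S$, where $\widehat\sigma_j\ge0$ is a known constant or an $O_P(1)$ statistic of the training data.
3. For some $\sigma$-field $\mathcal F\supset\mathcal G$ that contains the training data, the matrix $\big(\mathbb E[\langle\eta_{jst},\eta_{jgt}\rangle_H\mid\mathcal F]\big)_{s,g\le S}$ has spectral norm $O_P(S/n)$.

This allows weak dependence in both directions. An example is the error vector $\sum_{i\le q}h_i(u)\sum_{k\ge0}\Psi_{ik}\varepsilon_{i,t-k}$, with $h_i\in H$, exogenous standard normal innovations in $\mathbb R^S$, and $\|\Psi_{ik}\|\le C(1+k)^{-2}$.

Only an upper bound on the noise level is needed. Suppose that $\sup_u\|\eta_j(u)\|=O_P(\sqrt S)$ and $\|\eta_j(u)\|\le2s_{2\bar r+1}(\eta_j(u))+o_P(\sqrt S)$ uniformly in $u$. Then $\widehat\sigma_j=2S^{-1/2}\max_us_{\bar r+1}(Y_j(u))$ qualifies, by Weyl's inequality and Lemma S.1.

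**Assumption 3.4.** With $N_{\min}=\min_{s,t}N_{st}$, we have $N_{\min}/\sqrt S\to\infty$. In addition, one of the following holds:

- (a) $S=O(T_0)$.
- (b) Every $\mathcal M_j$ is finite-dimensional and $S=o(T_0^2)$.

Case (a) covers the regime $T\asymp S$ of XGOW when a fixed share of the dates precedes the policy. Case (b) covers a single level, and also location-scale designs over an interval. In both cases $n/\sqrt S\to\infty$.

Define $K_t=(K_{1t},\dots,K_{Jt})'$ by
$$K_{jt}(u)=\frac1{\pi_j\sqrt S}\sum_{s=1}^SR_{js}\eta_{jst}(u).$$

**Assumption 3.5.** The finite-dimensional distributions of $K_t$ converge to those of a centred Gaussian process $\mathbb G$.

This is the counterpart of Assumption 3.6 of XGOW. It involves no estimated quantity.

### 3.2 Asymptotic Results

**Theorem 3.1.** *Under Assumptions 3.1–3.4,*
$$\sup_{u\in\mathcal U}\big\|\sqrt S\big(\widehat\delta_t(u)-\delta_t(u)\big)-K_t(u)\big\|\overset p\to0 .$$
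*If Assumption 3.5 also holds, then $\mathbb G$ has a version with continuous paths, and*
$$\sqrt S(\widehat\delta_t-\delta_t)\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal U)^J .$$

When $\mathcal U$ is a single point, $K_t$ is, up to $o_P(1)$, the Gaussian term in the expansion of XGOW. Applying the theorem to each of finitely many levels thus recovers their joint limit without its bias. It does so when $N_{\min}$ and $T_0$ both outgrow $\sqrt S$, and without their Assumptions S.3 and S.4. The two sets of regularity conditions are not nested. We use i.i.d. loadings, a spectral bound on the errors, and a different condition on the covariates.

Over an interval, $R_{js}$ is the residual on the loadings of all levels. This can raise the variance relative to the single-level limit. There is no such cost at a level whose loadings already span $\mathcal M_j$.

We next show that the levels cannot be treated separately. Call an estimator $\check\delta_t$ *level-by-level* if it has two properties:

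- $\check\delta_t(u)$ is a function of $S$, $u$, $d$ and the coefficient panel at level $u$.
- Adding $cd$ to column $t$ of that panel adds $c$ to the estimate.

The iterated least squares estimator of XGOW, with its eigenvalue-ratio choice of rank, is of this kind.

Consider $J=1$, $z_{ist}=1$, $\mathcal U=[1/4,3/4]$, no covariates, a date $t\ge T_0$, and a zero policy effect:
$$\alpha_{sl}(u)=4u+(u-\tfrac12)\,g_l\,(\xi_s+d_s)+\varepsilon_{sl},\qquad 0<u<1. \tag{4}$$
Here $d_s$ is Bernoulli$(1/2)$, $\xi_s$ is a symmetric random sign, and $\varepsilon_{sl}$ is standard normal, all independent. The factor is $g_l=(-1)^l$ for $l<T_0$, $g_t=\varsigma\in\{-1,1\}$, and $g_l=0$ otherwise. Denote the two laws by $P_\varsigma$. Both satisfy the assumptions of Theorem 3.1 once $N_{\min}$ and $T_0$ outgrow $\sqrt S$.

**Theorem 3.2.** *In model (4), let $\check\delta_t$ be level-by-level. Let it be applied to the true coefficients, or to sample quantiles with $N_{\min}/(ST)\to\infty$.*

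1. *We have*
$$\liminf_{S\to\infty}\ \max_{\varsigma}P_\varsigma\Big(\sup_{u\in\mathcal U}|\check\delta_t(u)-\delta_t(u)|\ge\tfrac19(ST_0)^{-1/4}\Big)\ge\tfrac25 .$$
2. *If $T_0=O(S)$, then for at least one $\varsigma$ the process $\sqrt S(\check\delta_t-\delta_t)$ does not converge weakly to a centred Gaussian process with continuous paths.*

Part 2 applies under the growth conditions of XGOW. When $\sqrt S\ll T_0\ll S$, part 1 shows that sharing information across levels improves the rate of convergence itself.

The following result shows that Assumption 3.4(a) is the exact threshold.

**Theorem 3.3.** *Let $T_0\to\infty$ with $S/T_0$ unbounded, and let $t\ge T_0$. For any cell sizes and any estimator $\check\delta_t$, there is a model with $J=1$, $r=2$ and $\mathcal U=[1/4,3/4]$ such that:*

1. *Assumptions 3.1–3.3 and 3.5 hold, with errors that are i.i.d. across cells.*
2. *The factors, loadings, errors and effects are infinitely differentiable in $u$, with each derivative bounded uniformly in $S$.*
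3. *$\sqrt S\sup_{u\in\mathcal U}|\check\delta_t(u)-\delta_t(u)|$ is not bounded in probability.*

Thus a root-$S$ functional limit is attainable in every model satisfying our other assumptions if and only if $S=O(T_0)$. When $\sqrt S\ll T_0\ll S$, each fixed level of the model in Theorem 3.3 admits root-$S$ Gaussian inference, while the curve does not.

For inference we use the dates $\mathcal P=\{2n+1,\dots,T_0-1\}$, at which the effect is zero. This follows the idea of comparing estimates across time in Chernozhukov, Wüthrich and Zhu (2021). Let $\rho$ be a continuous seminorm on $\ell^\infty(\mathcal U)^J$. For $\gamma\in(0,1)$, let $\widehat q$ be the empirical $(1-\gamma)$-quantile of $\{\rho(\widehat\delta_l):l\in\mathcal P\}$.

**Proposition 3.1.** *Let Assumptions 3.1–3.5 hold with the same $\mathbb G$ for every sequence of evaluation dates. Suppose that the finite-dimensional distributions of $K_l$ and $K_{l'}$ are asymptotically independent whenever $|l-l'|\to\infty$. If $\rho(\mathbb G)$ has a continuous distribution function, then*
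$$P\big(\rho(\widehat\delta_t-\delta_t)\le\widehat q\big)\to1-\gamma .$$

No covariance function has to be estimated. In exchange, the limiting law of the errors must be stable over time.

## 4 Treatment Effects for Group-Level Policy

XGOW study three treatment parameters: the average quantile treatment effect on the treated, the change in between-inequality, and the change in within-inequality. Under the conditions of their Theorem 4.1, these are the values at $h=\delta_t$ of
$$\Delta^{AQTT}h=z'h(u),\qquad \Delta^Bh=(z_2-z_1)'h(u),\qquad \Delta^Wh=z'\{h(u_2)-h(u_1)\}.$$
Let $\Delta h$ collect the three as functions of $u,u_1,u_2\in\mathcal U$ and of $z,z_1,z_2$ in a bounded set.

**Theorem 4.1.** *Under Assumptions 3.1–3.5, $\sqrt S(\Delta\widehat\delta_t-\Delta\delta_t)\Rightarrow\Delta\mathbb G$ in the supremum norm. Let $\rho(h)$ be the supremum of $|\Delta h|$ over any chosen set of components and arguments. Under the conditions of Proposition 3.1, the band $\Delta\widehat\delta_t\pm\widehat q$ covers $\Delta\delta_t$ on that whole set with probability tending to $1-\gamma$.*

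For example, the band for $\Delta^W\delta_t$ over all $(u_1,u_2)$ tests whether the effect on individuals with attributes $z$ is constant over $\mathcal U$.

## 5 Conclusion

The effect curve of a group-level policy has a root-$S$ Gaussian limit even when latent factors vanish at unknown quantile levels. Obtaining it requires sharing information across levels and, in general, a pre-policy period whose length is of the order of the number of groups.

Our limit holds for each fixed law of the loadings, and we do not claim uniformity over all such laws. We also do not claim that the limiting variance or the condition on cell sizes is optimal. Finite-sample performance remains to be studied.

# Supplementary Materials

Section S.1 proves the results of the main text. It uses four lemmas from Section S.2 and two from Section S.3.

## S.1 Proofs of the Main Results

We fix $j$ and omit it. Write $R=(R_1,\dots,R_S)'$, $\Lambda(u)=[\lambda_1(u),\dots,\lambda_S(u)]'$ and $\eta_t=(\eta_{1t},\dots,\eta_{St})'$. Define $E$, $\Xi$ and $\Xi_t$ by
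$$Y=\Lambda F'+E,\qquad E=\eta+\Xi,\qquad Y_t=\delta_td+\Lambda f_t+\eta_t+\Xi_t .$$
Let $P_u$ be the projection on the columns of $F(u)$. Put $M_u=I_n-P_u$ and $v(u)=\eta(u)'R$.

Stochastic orders of quantities indexed by $u$ are uniform over $\mathcal U_S$. By Assumption 3.2 and (1),
$$\|R\|=O_P(\sqrt S),\qquad \|\Lambda(u)\|_F=O_P(\sqrt S),\qquad \|F(u)\|_F=O_P(\sqrt n).$$

**Proof of Theorem 3.1.** By Lemma S.1 and Assumption 3.3(2), we have $\max_u\|E(u)\|\le\kappa=O_P(\sqrt S)$ with probability approaching one. We work on this event. For any random $w$ with $\|w-R\|=o_P(\sqrt n)$, Lemmas S.1 and S.2 give
$$E(u)'w=v(u)+o_P(\sqrt{nS}),\qquad \|P_uE(u)'w\|=o_P(\sqrt{nS}). \tag{S.1}$$
This applies to the vector $R^\circ$ of Lemma S.3 and, by Lemma S.4, to $\bar w$.

*(i) The benchmark $V(u)$.* Since $M_uY(u)'=M_uE(u)'$, every $w$ satisfies
$$\ell_u(w)\ge\|M_uE(u)'w\|+\|E(u)\|\,\|w-\bar w\|\ge\|M_uE(u)'\bar w\|.$$
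By (S.1), the right side equals $\|v(u)\|+o_P(\sqrt{nS})$. In the other direction, Lemma S.3 gives
$$\ell_u(R^\circ)\le\|F(u)\|\,\|\Lambda(u)'R^\circ\|+\|E(u)'R^\circ\|+\kappa\|R^\circ-\bar w\|=\|v(u)\|+o_P(\sqrt{nS}).$$
Hence $V(u)=\|v(u)\|+o_P(\sqrt{nS})$, and the objective (3) at $R^\circ$ is $o_P(\sqrt{nS})$.

*(ii) Balance at every level.* Both terms in (3) are nonnegative, so both are $o_P(\sqrt{nS})$ at $\widehat w$. As $\kappa\ge\sqrt S$, it follows that
$$\|\widehat w-R\|=o_P(\sqrt n),\qquad \|Y(u)'\widehat w\|\le\|v(u)\|+o_P(\sqrt{nS}). \tag{S.2}$$
Thus (S.1) applies to $\widehat w$, and $\|M_uY(u)'\widehat w\|=\|v(u)\|+o_P(\sqrt{nS})$. Since $\|v(u)\|=O_P(\sqrt{nS})$ by Lemma S.2,
$$\|P_uY(u)'\widehat w\|^2=\|Y(u)'\widehat w\|^2-\|M_uY(u)'\widehat w\|^2=o_P(nS).$$
Now $P_uY(u)'\widehat w=F(u)\Lambda(u)'\widehat w+P_uE(u)'\widehat w$. Using (S.1) and $F(u)'F(u)\succeq c_MnI_r$, we obtain
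$$\max_u\|\Lambda(u)'\widehat w\|=o_P(\sqrt S). \tag{S.3}$$

*(iii) Linear representation.* For $u\in\mathcal U_S$,
$$(\widehat w'd)\{\widehat\delta_t(u)-\delta_t(u)\}=R'\eta_t(u)+f_t(u)'\Lambda(u)'\widehat w+(\widehat w-R)'\eta_t(u)+\widehat w'\Xi_t(u).$$
The second term is $o_P(\sqrt S)$ by (S.3) and $\|f_t\|_H=O_P(1)$. The fourth is $o_P(\sqrt S)$ by Lemma S.1. For the third, $\widehat w-R$ is $\mathcal F$-measurable, so Assumption 3.3(3) and (S.2) give
$$\mathbb E\big[\|(\widehat w-R)'\eta_t\|_H^2\mid\mathcal F\big]=o_P(n)\,O_P(S/n)=o_P(S).$$
By (1), this term is also $o_P(\sqrt S)$ uniformly. Moreover, $\widehat w'd/S\overset p\to\mathbb E[R_sd_s]=\pi$, and $\|K_t\|_H=O_P(1)$ by Assumption 3.3(1). This proves the representation on $\mathcal U_S$.

Every point of $\mathcal U$ lies within $1/S$ of the grid. Over that distance $\sqrt S\delta_t$ changes by $O(S^{-1/2})$, and $K_t$ changes by $O_P(S^{-1/2})$. The representation therefore extends to $\mathcal U$.

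Finally, bounded subsets of $H$ are relatively compact in $C(\mathcal U)$, by (1) and the Arzelà–Ascoli theorem. So $K_t$ is tight in $C(\mathcal U)$, and Assumption 3.5 identifies its limit. ∎

**Proof of Theorem 3.2.** First suppose that the true coefficients are used. For $0<a\le1/4$, the panel at $u=1/2+a$ is
$$\alpha_{sl}(u)=4u+W_{sl}+\varsigma a\,d_s1\{l=t\},$$
where $W$ is the array of Lemma S.6 with $b=\mu=1$ and $\mathcal I=1$. By equivariance, $\check\delta_t(1/2+a)=Z+\varsigma a$, where $Z$ is the same function of $(d,W)$ under both signs. The lemma gives
$$|P_+(Z<0)-P_-(Z<0)|\le\sqrt2\,a^2\sqrt{ST_0}. \tag{S.4}$$

For part 1, take $a=(ST_0)^{-1/4}/9$. The error is at least $a$ on $\{Z\ge0\}$ under $P_+$, and on $\{Z<0\}$ under $P_-$. By (S.4), the probabilities of these two events sum to at least $4/5$.

For part 2, suppose that both limits exist, and let $\sigma_\pm^2$ be their variances at $u=1/2$. Take $a=c/\sqrt S$ for a fixed $c>0$. Since the limits have continuous paths, $\sqrt S\check\delta_t(1/2+a)\Rightarrow\mathcal N(0,\sigma_\pm^2)$. Hence
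$$P_+(Z<0)\to\Phi(c/\sigma_+),\qquad P_-(Z<0)\to\Phi(-c/\sigma_-)\le\tfrac12,$$
where $\Phi$ is the standard normal distribution function and $c/0=\infty$. Then (S.4) and $T_0=O(S)$ give $\Phi(c/\sigma_+)-1/2\le Cc^2$ for all $c>0$. This is false for small $c$.

Now suppose that sample quantiles are used. At a given level, their errors are independent of $(\varepsilon_{sl})$ and have mean square $O(1/N_{\min})$. Conditionally on these errors and on $(d,\xi)$, they only shift the mean of a Gaussian array with identity covariance. The laws of the estimated and true panels, each taken jointly with $d$, thus differ in total variation by $O(\sqrt{ST/N_{\min}})=o(1)$. The argument above uses one level for each $S$, so both conclusions persist. ∎

**Proof of Theorem 3.3.** *(i) Construction.* Take disjoint open intervals $I_k\subset\mathcal U$, $k\ge1$. Take infinitely differentiable functions $\varphi_k,\chi_k$ with values in $[0,1]$ and support in $I_k$. Choose them so that $\varphi_k(u_k)=1$ for some $u_k$, and $\chi_k=1$ on the support of $\varphi_k$. Choose $b_k>0$ with
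$$b_k(\|\varphi_k\|_{C^k}+\|\chi_k\|_{C^k})\le2^{-k},$$
and put $\mu_k=2^{-k}$. Since $S/T_0$ is unbounded, there are sample sizes $S_1<S_2<\cdots$, with corresponding policy dates $T_{0k}$, such that
$$a_k:=\tfrac19(S_kT_{0k})^{-1/4}\quad\text{satisfies}\quad\sqrt{S_k}\,a_kb_k^2\mu_k\ge k .$$

Let $d_s$ be Bernoulli$(1/2)$ and let $\xi_{sk}$ be symmetric random signs. Let $\varepsilon_{slk}$, $k\ge0$, have density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. All these variables are independent. Set $z_{isl}=1$, omit the covariates, and define
$$\lambda_s(u)=\Big(4u,\ \sum_{k\ge1}a_kb_k\varphi_k(u)(\xi_{sk}+\mu_kd_s)\Big)',\qquad \eta_{sl}(u)=\varepsilon_{sl0}+\sum_{k\ge1}b_k\varphi_k(u)\varepsilon_{slk}.$$
Let $f_l(u)=(1,g_l(u))'$, with $g_l=(-1)^l$ for $l<T_0$. For $l\ge T_0$ let $g_l=\delta_l=0$, except that when $S=S_k$,
$$g_t(u)=\varsigma_kb_k\chi_k(u),\qquad \delta_t(u)=-\varsigma_ka_kb_k^2\mu_k\varphi_k(u).$$
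The signs $\varsigma_k$ are chosen below. Then
$$\alpha_{sl}(u)=4u+\varepsilon_{sl0}+\sum_{i\ge1}b_i\varphi_i(u)W^{(i)}_{sl},\qquad |W^{(i)}_{sl}|\le2 .$$
When $S=S_k$, the array $W^{(k)}$ is that of Lemma S.6 with parameters $(a_k,b_k,\mu_k,\varsigma_k)$.

*(ii) The assumptions.* The choice of $b_k$ bounds every derivative uniformly and gives $2\le\dot\alpha_{sl}\le6$. So $\alpha_{sl}$ is a quantile function on $(0,1)$, and Assumption 3.1 holds.

The variable $d_s-\frac12-\frac14\sum_k\mu_k\xi_{sk}$ is orthogonal to $1$ and to every $\xi_{sk}+\mu_kd_s$, but not to $d_s$. Hence $d_s\notin\mathcal M$. The rest of Assumption 3.2 follows from boundedness and $F'F/n\to I_2$.

The errors are i.i.d., centred, bounded in $H$ and independent of $\mathcal G$. This gives Assumptions 3.3(1), 3.3(3) and 3.5. The training matrices $\varepsilon_k=(\varepsilon_{slk})_{s,l}$ are identically distributed, and Theorem 4.4.5 of Vershynin (2018), recalled in Lemma S.1, gives $\mathbb E(\|\varepsilon_k\|-C\sqrt S)_+\to0$. Since $\sup_u\|\eta(u)\|\le\|\varepsilon_0\|+\sum_kb_k\|\varepsilon_k\|$, Assumption 3.3(2) holds with a numerical constant.

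*(iii) The bound.* Let $S=S_k$. Given $d$, the variables $\varepsilon_{sl0}$ and the arrays $W^{(i)}$, $i\ne k$, are independent of $W^{(k)}$, and their law does not involve $\varsigma_k$. The individual data are drawn from the curves $\alpha_{sl}$ by a mechanism that does not involve $\varsigma_k$ either.

By Lemma S.6, the two laws of the data differ in total variation by at most $\sqrt2\pi^2/81<1/5$. As in the previous proof, for one choice of $\varsigma_k$ we have
$$|\check\delta_t(u_k)-\delta_t(u_k)|\ge a_kb_k^2\mu_k\ge k/\sqrt{S_k}$$
with probability at least $2/5$. Make that choice for every $k$. ∎

**Proof of Proposition 3.1.** Let $G$ be the distribution function of $\rho(\mathbb G)$. Fix $x$ and put $D_l=1\{\sqrt S\rho(\widehat\delta_l)\le x\}$. Theorem 3.1 holds along every deterministic sequence of dates, so $\max_{l\in\mathcal P}|\mathbb ED_l-G(x)|\to0$. In the same way, the linear representation, tightness and asymptotic independence give
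$$\max_{l,l'\in\mathcal P:\ |l-l'|\ge\sqrt n}|\operatorname{Cov}(D_l,D_{l'})|\to0 .$$
Since $|\mathcal P|\ge n$, the average of the $D_l$ converges in probability to $G(x)$.

As $G$ is continuous, this convergence is uniform in $x$, and $G(\sqrt S\widehat q)\overset p\to1-\gamma$. Also, $G(\sqrt S\rho(\widehat\delta_t-\delta_t))$ is asymptotically uniform on $(0,1)$. The result follows from the monotonicity of $G$. ∎

**Proof of Theorem 4.1.** The map $\Delta$ is linear and bounded in the supremum norm. Apply the continuous mapping theorem to Theorem 3.1, and then Proposition 3.1. ∎

## S.2 Technical Details for the Main Proofs

Assumptions 3.1–3.4 are in force throughout this section.

**Lemma S.1.** *Uniformly over $\mathcal U_S$,*
$$\|\Xi(u)\|=o_P(\sqrt S),\qquad \|\Xi(u)'R\|=o_P(\sqrt{nS}),\qquad |\widehat w'\Xi_t(u)|=o_P(1)\,\|\widehat w\|.$$

**Proof.** Write $N=N_{\min}$. We apply Lemma S.5 at the training dates and at date $t$, with a union bound over at most $S^2(n+1)$ cell-level pairs. With probability approaching one,
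$$\widehat\alpha_{sl}(u)-\alpha_{sl}(u)=U_{sl}(u)+B_{sl}(u),\qquad |B_{sl}(u)|\le C/N .$$
Given the group-level variables, the $U_{sl}(u)$ are centred, independent across cells, and sub-Gaussian with scale $C/\sqrt N$.

An $S\times n$ matrix of independent centred sub-Gaussian entries of scale $\sigma$ has spectral norm at most $C\sigma(\sqrt S+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence $\max_u\|U(u)\|=O_P(\sqrt{S/N})$. The sub-Gaussian tail bound also gives
$$\max_u\Big|\sum_{s,l}a_{sl}U_{sl}(u)\Big|=O_P\big(\sqrt{\ln S/N}\big)\,\|a\|_F \tag{S.5}$$
for conditionally fixed weights $a$, simultaneously over any $n$ such arrays. For the bias, $\|B(u)\|_F\le C\sqrt{nS}/N=o(\sqrt n)$ and $\|B_t(u)\|=o(1)$.

We turn to $\widehat\beta$. By Assumption 3.2(4), the functional $X(\theta)\mapsto\theta_k$ has norm at most $1/(c_Mn\sqrt S)$ with respect to $\|\cdot\|_*$. The Hahn–Banach theorem then gives
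$$\|\Omega_k\|\le\frac{C}{n\sqrt S},\qquad \|\Omega_k\|_F\le\frac C{\sqrt{nS}}.$$
Write $\widehat A=X(\beta)+L+E_0$, with $L=\Lambda F'$ and $E_0=\eta+U+B$. Assumption 3.3(1), (1) and (S.5) give
$$\Omega(E_0)=O_P\big((nS)^{-1/2}+N^{-1}\big)=o_P(S^{-1/2}).$$
Since $\|L\|_*\le\|\Lambda\|_F\|F\|_F=O_P(\sqrt{nS})$, we get $\beta^{(0)}-\beta=O_P(n^{-1/2})$. As $\|X_k\|_F=O_P(\sqrt{nS})$, it follows that
$$\|\widehat L-L\|\le2\|E_0+X(\beta-\beta^{(0)})\|=O_P(\sqrt S).$$
The matrix $\widehat L-L$ has rank at most $2\bar r$. Therefore
$$\widehat\beta-\beta=\Omega(L-\widehat L)+\Omega(E_0)=O_P(1/n)+o_P(S^{-1/2})=o_P(S^{-1/2}).$$

It follows that $\Xi=U+\Xi^0$ with $\|\Xi^0\|_F=o_P(\sqrt n)$, and $\Xi_t=U_t+\Xi^0_t$ with $\|\Xi_t^0\|=o_P(1)$. The first claim is now immediate. The second follows by applying (S.5) to each column with weights $R$. For the third, condition also on the training data. This fixes $\widehat w$ and leaves the law of $U_t$ unchanged, so (S.5) applies again. ∎

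**Lemma S.2.** *We have $\sup_u\|v(u)\|=O_P(\sqrt{nS})$ and $\sup_u\|P_uv(u)\|=o_P(\sqrt{nS})$.*

**Proof.** Assumption 3.3(1) gives $\mathbb E[\|v\|_H^2\mid\mathcal G]\le C_Mn\|R\|^2$, which proves the first claim.

Let $h(u)=F(u)'v(u)/(n\sqrt S)$. Since $\sum_{l\le n}\|f_l\|_H^2=O_P(n)$, (1) shows that $h$ is Hölder of order $1/2$ with an $O_P(1)$ constant. At each fixed $u$,
$$\mathbb E\big[\|F(u)'v(u)\|^2\mid\mathcal G\big]\le2C_M\|F(u)\|_F^2\|R\|^2=O_P(nS),$$
so $h(u)=o_P(1)$. A finite covering of $\mathcal U$ then gives $\sup_u\|h(u)\|=o_P(1)$. Finally, $\|P_uv(u)\|\le\|F(u)'v(u)\|/\sqrt{c_Mn}$. ∎

**Lemma S.3.** *There is a random vector $R^\circ$, not depending on $u$, such that*
$$\|R^\circ-R\|=o_P(\sqrt n),\qquad \sup_u\|\Lambda(u)'R^\circ\|=o_P(\sqrt S).$$
*Moreover, $\sup_u\|\Lambda(u)'R\|=O_P(\sqrt S)$.*

**Proof.** Regard $\lambda_s$ as an element of $H$, and let $Z=S^{-1/2}\sum_sR_s\lambda_s$. By the definition of $R_s$, the summands are centred. Thus $\mathbb E\|Z\|_H^2=\mathbb E[R_s^2\|\lambda_s\|_H^2]<\infty$, which gives the last claim.

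Let $\mathcal C=\mathbb E[\lambda_s\otimes\lambda_s]$ and let $\widehat{\mathcal C}$ be its sample analogue. The law of large numbers in Hilbert–Schmidt norm gives $\|\widehat{\mathcal C}-\mathcal C\|\overset p\to0$. Choose a deterministic $\tau\to0$ so slowly that $\|\widehat{\mathcal C}-\mathcal C\|=o_P(\tau)$ and $n\tau^2\to\infty$. Put
$$y=(\mathcal C+\tau)^{-1}Z,\qquad R_s^\circ=R_s-S^{-1/2}\langle\lambda_s,y\rangle_H .$$
Then $\|R^\circ-R\|^2=\langle y,\widehat{\mathcal C}y\rangle_H=O_P(\tau^{-2})=o_P(n)$. Also,
$$S^{-1/2}\sum_sR_s^\circ\lambda_s=Z-\widehat{\mathcal C}y=\tau y+(\mathcal C-\widehat{\mathcal C})y .$$
The last term is $o_P(1)$ in $H$. For the other,
$$\mathbb E\|\tau y\|_H^2=\mathbb E\big[R_s^2\,\|\tau(\mathcal C+\tau)^{-1}\lambda_s\|_H^2\big].$$
The operators $\tau(\mathcal C+\tau)^{-1}$ are contractions that converge strongly to the projection on $\ker\mathcal C$. Almost surely, $\lambda_s$ is orthogonal to that kernel. The expectation thus tends to zero by dominated convergence, and (1) completes the proof. ∎

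**Lemma S.4.** *We have $\|\bar w-R\|=o_P(\sqrt n)$.*

**Proof.** Let $m=|\mathcal U_S|$ and $\bar\kappa=n\sqrt S$. Let $\mathbf Y=m^{-1/2}[Y(u)]_{u\in\mathcal U_S}$, an $S\times nm$ matrix, and define $\mathbf E$ likewise. Then $\bar w=\bar\kappa(\bar\kappa I+\mathbf Y\mathbf Y')^{-1}d$. Lemmas S.1–S.3 give $\|\mathbf E\|=O_P(\sqrt S)$ and $\|\mathbf Y'R\|=O_P(\sqrt{nS})$.

Take a deterministic function $\theta:\mathcal U\to\mathbb R^r$ that is bounded uniformly in $S$. Let $b$ stack the vectors $m^{-1/2}F(u)\{F(u)'F(u)\}^{-1}\theta(u)$, $u\in\mathcal U_S$. Then $\|b\|=O_P(n^{-1/2})$ and
$$d=R+\mathbf Yb-\mathbf Eb+\zeta,\qquad \zeta_s=d_s-R_s-\frac1m\sum_{u\in\mathcal U_S}\theta(u)'\lambda_s(u).$$
The singular value decomposition gives $\|(\bar\kappa I+\mathbf Y\mathbf Y')^{-1}\mathbf Y\|\le1/(2\sqrt{\bar\kappa})$. Hence
$$\|\bar w-R\|\le\frac{\|\mathbf Y'R\|}{2\sqrt{\bar\kappa}}+\frac{\sqrt{\bar\kappa}}2\|b\|+\|\mathbf E\|\,\|b\|+\|\zeta\|=O_P(S^{1/4})+\|\zeta\| .$$
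Since $S^{1/4}=o(\sqrt n)$, it remains to choose $\theta$.

*Case (a).* The variables $\int\theta'\lambda_s\,d\nu$ with $\theta$ continuous are dense in $\mathcal M$. Indeed, if $D\in L^2$ is orthogonal to all of them, the continuous function $u\mapsto\mathbb E[D\lambda_s(u)]$ vanishes. The Riemann sums converge to these integrals in $L^2$, by dominated convergence.

Since $d_s-R_s\in\mathcal M$, for each $\epsilon>0$ some continuous $\theta$ gives $\mathbb E\|\zeta\|^2\le\epsilon S$ for all large $S$. The claim follows because $S=O(n)$ and $\epsilon$ is arbitrary.

*Case (b).* Let the vector $\xi_s$ list an orthonormal basis of $\mathcal M$. Then $d_s-R_s=\vartheta'\xi_s$ for some $\vartheta$, and $\lambda_s(u)=D(u)\xi_s$, where $D$ is continuous and $\int D'D\,d\nu$ is positive definite. For large $S$, the function
$$\theta(u)=D(u)\Big\{\frac1m\sum_{v\in\mathcal U_S}D(v)'D(v)\Big\}^{-1}\vartheta$$
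is uniformly bounded and gives $\zeta=0$. ∎

## S.3 Preliminary Lemmas

The tail bound in the next lemma is as in Theorem 3 of Chetverikov, Larsen and Palmer (2016). Bias bounds of order $1/N$ up to a logarithm are due to Volgushev, Chao and Cheng (2019) and Galvao, Gu and Volgushev (2020). We use the device of adding one exchangeable observation, familiar from conformal prediction (Gibbs, Cherian and Candès, 2025).

**Lemma S.5.** *Under Assumption 3.1, consider one cell of size $N$ and one level $u$, conditionally on the group-level variables. There are constants $c_0,c,C>0$, depending only on $c_M,C_M,J$, such that*
$$P(\|\widehat\alpha-\alpha\|>x)\le Ce^{-cNx^2}\quad\text{for }0<x\le c_0,$$
$$\big\|\mathbb E\big[(\widehat\alpha-\alpha)1\{\|\widehat\alpha-\alpha\|\le c_0\}\big]\big\|\le C/N .$$

**Proof.** Let $\Psi(a)=\mathbb E[z(1\{y<z'a\}-u)]$. Its sample analogue $\Psi_N(a)$ is a subgradient of the averaged objective. Choose $c_0<c_M/C_M$ small. For $\|a-\alpha\|\le c_0$,
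$$\Psi(a)=\Gamma(a-\alpha)+O(\|a-\alpha\|^2),\qquad \Gamma\succeq c_M^2I_J . \tag{S.6}$$

If $\|\widehat\alpha-\alpha\|>x$, convexity gives a unit vector $e$ with $e'\Psi_N(\alpha+xe)\le0$. By (S.6), this implies $\sup_a\|\Psi_N(a)-\Psi(a)\|\ge c_M^2x/2$. The supremum is over a bounded Vapnik–Chervonenkis class, so its mean is at most $C/\sqrt N$. The bounded differences inequality then gives the tail bound.

For the bias, add an independent observation with index $N+1$. Let $\widetilde\alpha$ be the minimum-norm minimizer on the enlarged sample, with residuals $\widetilde r_i$. Let $Z_0$ be the number of zero residuals.

Any $J+1$ regressor vectors are linearly dependent, so $J+1$ zero residuals force a linear relation among the corresponding outcomes. When $\|\widetilde\alpha-\alpha\|\le c_0$, those outcomes lie where a conditional density exists, and such a relation has probability zero. Hence
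$$\mathbb EZ_0\le J+C(N+1)e^{-cN}\le C .$$
Optimality gives $\|\sum_iz_i(1\{\widetilde r_i<0\}-u)\|\le C_MZ_0$. By exchangeability,
$$\big\|\mathbb E[z_{N+1}(1\{\widetilde r_{N+1}<0\}-u)]\big\|\le C/N,\qquad P(\widetilde r_{N+1}=0)\le C/N .$$

Suppose that $\widetilde r_{N+1}\ne0$, and put $\psi=u-1\{\widetilde r_{N+1}<0\}$. Then $\psi z_{N+1}$ is a subgradient at $\widetilde\alpha$ of the original summed objective. Since $\widehat\alpha$ minimizes that objective, $\psi z_{N+1}'(\widehat\alpha-\widetilde\alpha)\le0$. Thus
$$\psi(y_{N+1}-z_{N+1}'\widehat\alpha)\ge\psi\widetilde r_{N+1}>0,$$
and the two residuals have the same sign.

As $\widehat\alpha$ is independent of the added observation, we conclude that $\|\mathbb E\Psi(\widehat\alpha)\|\le C/N$. Combining this with (S.6), the boundedness of $\Psi$ and the tail bound proves the second claim. ∎

**Lemma S.6.** *Let $d_s$ be Bernoulli$(1/2)$, let $\xi_s$ be symmetric random signs, and let $\varepsilon_{sl}$ have density $q$, all independent. Suppose that $\sqrt q$ is absolutely continuous and $\mathcal I=4\int\{(\sqrt q)'\}^2<\infty$. Fix $a,b,\mu\in(0,1]$ and $t\ge T_0$. Let $g_l=(-1)^l$ for $l<T_0$, $g_t=\varsigma b$, and $g_l=0$ otherwise. Define*
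$$W_{sl}=ag_l(\xi_s+\mu d_s)+\varepsilon_{sl}-\varsigma ab\mu\,d_s1\{l=t\}.$$
*Then the laws of $(d,W)$ under $\varsigma=1$ and $\varsigma=-1$ differ in total variation by at most $\sqrt2\,\mathcal I\,a^2\sqrt{ST_0}$.*

**Proof.** For densities $p_1,p_2$, write
$$\mathrm{He}^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2,\qquad D(p_1,p_2)=\int\frac{(p_1-p_2)^2}{p_1+p_2}.$$
Then $\mathrm{He}^2\le D\le2\,\mathrm{He}^2$. Total variation is at most $\mathrm{He}$, and $\mathrm{He}^2$ is subadditive over products. By the Cauchy–Schwarz inequality, $\mathrm{He}^2\big(q(\cdot-x),q(\cdot+x)\big)\le\mathcal Ix^2$.

Condition on $d$ and subtract the known terms $a\mu g_ld_s$ at the dates $l<T_0$. Discard the dates with $g_l=0$, which are pure noise. The groups are now i.i.d., and each contributes
$$(ag_l\xi_s+\varepsilon_{sl})_{l<T_0}\qquad\text{and}\qquad\varsigma ab\,\xi_s+\varepsilon_{st}.$$
Let $p_\pm$ be the density of the first block given $\xi_s=\pm1$, and let $q_\pm=q(\cdot\mp ab)$. The joint densities under the two signs are
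$$p^+=\tfrac12(p_+\otimes q_++p_-\otimes q_-),\qquad p^-=\tfrac12(p_+\otimes q_-+p_-\otimes q_+).$$
Their sum and difference both factorize:
$$p^+\pm p^-=\tfrac12(p_+\pm p_-)\otimes(q_+\pm q_-).$$
Therefore
$$\mathrm{He}^2(p^+,p^-)\le\tfrac12D(p_+,p_-)\,D(q_+,q_-)\le2\,(\mathcal Ia^2T_0)(\mathcal Ia^2).$$
Summing over the $S$ groups and taking the square root proves the lemma. ∎
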